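# Divergent multipliers in exact-Hessian SQP: one counterexample for exact penalties, filters and funnels, and a sharp exponent for the inertia test

Claude

*Autonomous unpublished manuscript*

**Abstract** Global convergence theorems for sequential quadratic programming (SQP) usually assume that the Hessian matrices remain bounded. With exact Hessians and Newton multipliers, this is an assumption on the dual iterates, which the standard acceptance tests do not bound. We construct a polynomial problem with three variables, two equality constraints and a Jacobian of full rank everywhere, on which the Newton iterates approach two feasible nonstationary points while the multipliers diverge. Every linear system has the correct inertia. For the usual ranges of their constants, exact penalty, filter and funnel line searches accept every full step, and so do their trust region versions if the initial radius is large enough. In particular, the published algorithm of IPOPT fails in exact arithmetic. With the same constraints, the cycle attracts an open set of primal-dual starting points for every twice continuously differentiable objective. We then study the inertia test on the regularized primal-dual matrix, with a parameter proportional to $(1+\|y\|)^{-p}$. If $p\le1$, it keeps the multipliers bounded for all three line searches, provided that the primal iterates stay in a compact set on which the Jacobian has full rank, the reduced Hessians are uniformly positive definite and the Hessian corrections are $\mathrm O(1+\|y\|)$. For every $p>1$ there is again a polynomial counterexample.

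**Keywords** Equality constraints · Sequential quadratic programming · Primal-dual method · Filter method · Inertia correction · Global convergence

**Mathematics Subject Classification** 49M15 · 65K05 · 90C30 · 90C55

## 1 Introduction

We consider the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad g(x)=0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ are twice continuously differentiable.

Armand, Benoist, Omheni and Pateloup [1] proposed a primal-dual penalty algorithm for (1) as an alternative to SQP. They put forward two differences. Their linear systems are regularized, and their globalization controls the multipliers, whereas that of SQP acts on the primal variables. Their experiments show a clear gain on problems with a rank deficient Jacobian, but none on regular problems.

This leaves open whether a regular problem needs any control of the multipliers. We show that it does. We also show that the regularized matrix of [1] can supply this control through its inertia alone, and we determine the critical power of the multiplier norm in the regularization parameter.

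### 1.1 General scheme and results

Let $A(x)$ be the Jacobian of $g$ and let $\mathcal L(x,y)=f(x)+y^\top g(x)$. At an iterate $w_k=(x_k,y_k)$, an SQP method solves

$$\begin{pmatrix}H_k&A_k^\top\\ A_k&0\end{pmatrix}\begin{pmatrix}d_k\\ y_k^+\end{pmatrix}=-\begin{pmatrix}\nabla f_k\\ g_k\end{pmatrix} \tag{2}$$

and sets

$$x_{k+1}=x_k+\alpha_kd_k,\qquad y_{k+1}=y_k+\alpha_k(y_k^+-y_k), \tag{3}$$

with $\alpha_k\in(0,1]$. We speak of the *pure Newton iteration* when $H_k=\nabla^2_{xx}\mathcal L(w_k)$ and $\alpha_k=1$ for all $k$. The methods considered here depart from it only if an inertia test fails or a step is rejected.

Theorem 1 gives a problem on which neither event occurs, and for which

$$x_k=\big((-1)^k,\,2^{-k},\,4^{-k}\big).$$

The feasible set is a straight line, the constraint gradients are independent everywhere, and neither limit point is stationary. The initial multiplier may be zero or the least squares estimate.

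Theorem 2 shows that the cycle is attracting and does not depend on the objective. It occurs from an open set of points $w_0$ even when (1) asks for the projection of a point onto that line.

Theorem 3 concerns the matrix

$$J_k=\begin{pmatrix}H_k&A_k^\top\\ A_k&-\mu_kI\end{pmatrix},\qquad \mu_k=\bar\mu\,(1+\|y_k\|)^{-p}, \tag{4}$$

where $\bar\mu>0$. Suppose that $H_k$ is corrected until $J_k$ has $n$ positive and $m$ negative eigenvalues, the step being still given by (2). If $p\le1$, then under Assumptions 1 and 2 below the multipliers of the line search methods are bounded. Theorem 2 shows that this conclusion fails for every $p>1$.

The algorithms are described in Section 2, the counterexamples are built in Section 3, and the convergence results are proved in Section 4.

### 1.2 Related work and motivation

Boundedness of $\{H_k\}$ is assumed in the classical analyses of exact penalty methods [10] and filter methods [6,16], and in the analysis [11] of a funnel method derived from [8]. Our examples do not contradict these theorems. They show that the assumption can fail for reasons internal to the Newton iteration.

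The closest earlier result is the counterexample of Wächter and Biegler [15], which also applies to a class of methods at once. It relies on inequality constraints and on step lengths that tend to zero. The failures analyzed by Byrd, Marazzi and Nocedal [3] involve a Newton matrix that becomes singular. The cycles of Chamberlain [4] concern Powell's variable metric method. Haeser, Hinder and Ye [9] study diverging multipliers in interior methods, including IPOPT, when the set of optimal multipliers is unbounded. In our examples there is no inequality, the optimal multiplier is unique, and all steps are full Newton steps.

Prescribing derivatives at the points of a cycle is a known way of building counterexamples in unconstrained minimization, see Mascarenhas [12] and Dai [5]. We use it here, with additional conditions that make the cycle attracting.

Testing the inertia of a regularized matrix is standard in primal-dual penalty methods [1,7]. The equivalent Cholesky test serves in [14] as a substitute for a test on the reduced Hessian. To our knowledge, its effect on the growth of the Newton multipliers has not been identified.

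### 1.3 Notation

The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm. The infeasibility $h(x)$ is the $\ell_1$, $\ell_2$ or $\ell_\infty$ norm of $g(x)$. We write $f_k$, $g_k$, $h_k$, $\nabla f_k$ and $A_k$ for values at $x_k$, and set

$$\sigma_k=\nabla f_k^\top d_k,\qquad \kappa_k=d_k^\top H_kd_k,\qquad q_k=\sigma_k+\tfrac12\kappa_k,\qquad \Delta_k=f_{k+1}-f_k .$$

Multiplying the first row of (2) by $d_k^\top$ gives

$$\sigma_k+\kappa_k=g_k^\top y_k^+. \tag{5}$$

The letter $C$ denotes a positive constant, independent of $k$, whose value may change between occurrences. All statements are in exact arithmetic.

## 2 Algorithm description

### 2.1 Coefficient matrix and inertia tests

When $A_k$ has full row rank, the matrix in (2) has inertia $(n,m,0)$ if and only if $H_k$ is positive definite on the null space of $A_k$. Convergence theory uses the uniform version

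$$d^\top H_kd\ge\lambda\|d\|^2\quad\text{whenever } A_kd=0, \tag{6}$$

with a fixed $\lambda>0$. The matrix (4) has inertia $(n,m,0)$ if and only if

$$H_k+\frac{(1+\|y_k\|)^p}{\bar\mu}\,A_k^\top A_k\ \text{ is positive definite}, \tag{7}$$

see [7, Lemma 4.1]. This condition becomes weaker as $p$ increases. Both (6) and (7) can be enforced by taking $H_k=\nabla^2_{xx}\mathcal L(w_k)+\delta_kI$ with $0\le\delta_k\le\lambda+\|\nabla^2_{xx}\mathcal L(w_k)\|$.

### 2.2 Acceptance tests

Fix $\omega\in(0,\frac14]$, $\beta\in[\frac23,1)$ and $\gamma>0$. These ranges contain the customary values. Each line search first tries $\alpha_k=1$.

**Exact penalty** [13, Algorithm 18.3]. The penalty parameter $\pi_k>0$ satisfies

$$(1-\vartheta)\pi_kh_k\ge\sigma_k+\tfrac12\max\{\kappa_k,0\}, \tag{8}$$

where $\vartheta\in(0,1)$. It is left unchanged when possible. Otherwise it is raised to at most a fixed amount above the least admissible value. The step length is reduced by a fixed factor until

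$$\Delta_k+\pi_k(h_{k+1}-h_k)\le\omega\alpha_k(\sigma_k-\pi_kh_k). \tag{9}$$

The other two methods use a model value $m_k$, which is $\sigma_k$ in [16,17] and $q_k$ in [6,11]. An *$f$-iteration* is one that passes a switching condition and an Armijo test. We only need the following consequences of these tests:

$$-m_k\ge\chi(h_k),\qquad \Delta_k\le\omega\alpha_km_k. \tag{10}$$

Here the first inequality comes from the switching condition, with a nondecreasing function $\chi\ge0$ that is positive on $(0,\infty)$, and the second is the Armijo test.

Every other iteration is an *$h$-iteration*. A completed restoration phase counts as one $h$-iteration with $\alpha_k:=0$. After it, the multiplier is either kept or reset to a value in a fixed bounded set.

**Filter** [16,17]. Every iterate $x_i$ satisfies $h_i\le h_{\max}$, where $h_{\max}\ge h_0$, and

$$h_i\le\beta h_j\quad\text{or}\quad f_i\le f_j-\gamma h_j\qquad\text{for each $h$-iteration } j<i. \tag{11}$$

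**Funnel** [11]. A width $\tau_k\ge h_k$ is maintained. An $f$-iteration requires $h_{k+1}\le\tau_k$ and keeps the width. An $h$-iteration requires $h_{k+1}\le\beta\tau_k$ and replaces the width by a fixed strict convex combination of $h_{k+1}$ and $\tau_k$.

The **trust region versions** add a bound on the step to the quadratic program associated with (2), and take their multipliers from that program. We assume that the radius is reduced only after a rejection. For the exact penalty, the test is (9) with $\alpha_k=1$ and with $q_k$ in place of $\sigma_k$.

### 2.3 Full steps

The next result lets us treat all these methods together.

**Proposition 1** *Let $\{w_k\}$ be a pure Newton sequence satisfying (6) and, for all $k$,*

$$0<h_{k+1}\le\tfrac23h_k, \tag{12}$$

$$\kappa_k\ge24(|\sigma_k|+|\Delta_k|)\quad\text{or}\quad\Delta_k\le\tfrac12\min\{0,\sigma_k,q_k\}, \tag{13}$$

$$\Delta_k\le\tfrac12\sigma_k\quad\text{whenever }\sigma_k<0. \tag{14}$$

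*Then the three line searches accept every step of the sequence. So do the trust region versions, if the initial radius exceeds the supremum of the norms of the steps. Condition (14) is needed only for a filter or a funnel with $m_k=\sigma_k$.*

*Proof* Let $m\in\{\sigma_k,q_k\}$. By (12) and $\omega\le\frac14$, the exact penalty tests follow from

$$\Delta_k-\omega m\le\tfrac1{12}\pi_kh_k .$$

In the second case of (13), the left side is nonpositive. In the first case $m\ge\sigma_k$, so the left side is at most $|\Delta_k|+\frac14|\sigma_k|$, while (8) gives $\pi_kh_k\ge12|\Delta_k|+11|\sigma_k|$.

By (12), we have $h_{k+1}\le\beta h_j$ for all $j\le k$. The new point is thus acceptable to the filter and to the funnel. If the switching condition holds, then $m_k<0$. For $m_k=\sigma_k$, the Armijo test follows from (14). For $m_k=q_k$, the first case of (13) is excluded because it implies $q_k\ge0$, and the second case gives the test.

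Finally, (6) makes $d_k$ the unique solution of the quadratic program. The trust region is inactive at $d_k$ and is never reduced. □

Second-order corrections and restoration phases that are triggered by a rejected step never occur along such a sequence.

## 3 Failure of global convergence

### 3.1 The constraints and basic results

Write $x=(u,z,v)\in\mathbb R^3$ and $t=u^2-1$. For a parameter $\Lambda\ge13$, let

$$R_*=\frac{3\Lambda-4}{8(\Lambda-1)}\in\Big(\frac13,\frac38\Big),$$

and define three even polynomials in $u$:

$$
\begin{aligned}
a&=1+\frac t8-\frac{t^2}{32}+\frac{25t^3}{1536},\\
b&=1+\frac{\Lambda t}4+\Big(\frac{\Lambda^2}{16}-\frac{3\Lambda}{32}-\frac{2\Lambda R_*}{13}\Big)t^2,\\
c&=1-\frac{5t}{16}+\frac{5t^2}{32}-\frac{25t^3}{256}.
\end{aligned}
$$

For $\Lambda=13$, we have $b=1+\frac{13}4t+\frac{827}{96}t^2$. The constraint function is $g=(g_a,g_b)$, where

$$g_a(x)=a(u)z,\qquad g_b(x)=b(u)\big(v-c(u)g_a(x)^2\big). \tag{15}$$

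The multiplier is written $y=(y_a,y_b)$.

The derivative of $a$ with respect to $t$ has a negative discriminant, so $a$ increases with $t$. Since $t\ge-1$, this gives $a>\frac34$. Also $b\ge1+\Lambda t/4+\Lambda^2t^2/32\ge\frac12$. The feasible set is therefore the $u$-axis. The last two columns of $A(x)$ form a triangular matrix with diagonal $(a,b)$, so $A(x)$ has rank two everywhere.

Set $\bar a=1/a$ and $\bar b=1/b$. At $u=1$, the first three derivatives of $1+e_1t+e_2t^2+e_3t^3$ with respect to $u$ are $2e_1$, $2e_1+8e_2$ and $24e_2+48e_3$. This leads to Table 1. The values at $u=-1$ follow by parity.

| | value | first | second | third |
|---|---|---|---|---|
| $\bar a$ | $1$ | $-1/4$ | $1/8$ | $-1/8$ |
| $\bar b$ | $1$ | $-\Lambda/2$ | $\Lambda/4+16\Lambda R_*/13$ | not used |
| $c$ | $1$ | $-5/8$ | $5/8$ | $-15/16$ |

Table 1: Values and derivatives at $u=1$

The triple $(u,g_a,g_b)$ is a global coordinate system, with

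$$x=\Psi(u,g_a,g_b):=\big(u,\ \bar ag_a,\ \bar bg_b+cg_a^2\big).$$

The Jacobian $\Psi'$ satisfies $A\Psi'=(0\ \ I)$, so its first column $\partial_u\Psi$ spans the null space of $A$. Let $r=(r_u,r_z,r_v):=A^\top y$. Then

$$y_a=\bar ar_z+2cg_ar_v,\qquad y_b=\bar br_v. \tag{16}$$

Define

$$R=-r_z\bar a''g_a-r_v(\bar b''g_b+c''g_a^2),\qquad S=-r_z\bar a'g_a-r_v(\bar b'g_b+2c'g_a^2).$$

**Lemma 1** *Let $H=\nabla_{xx}^2\mathcal L(x,y)$. Then*

$$\partial_u\Psi^\top H\,\partial_u\Psi=R+\partial_u\Psi^\top\nabla^2f\,\partial_u\Psi. \tag{17}$$

*A pair $(d,y^+)$ solves (2) if and only if $d=\Psi'\,(s,-g_a,-g_b)^\top$ for some $s\in\mathbb R$ and*

$$Rs=S-e_u,\qquad y_a^+=r_z\bar a's+2r_vg_aW-e_a,\qquad y_b^+=r_v\bar b's-e_b, \tag{18}$$

*where $W=c's-c$ and $(e_u,e_a,e_b)^\top=\Psi'^\top(\nabla f+\nabla^2f\,d)$. In that case*

$$x+d=\big(u+s,\ \ \bar a's\,g_a,\ \ \bar b's\,g_b+Wg_a^2\big). \tag{19}$$

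*Proof* The form of $d$ is equivalent to $Ad=-g$, and (19) follows by substitution. The function $y^\top g\circ\Psi$ is linear. Differentiating it twice gives

$$\Psi'^\top(H-\nabla^2f)\Psi'=\begin{pmatrix}R&-r_z\bar a'-2r_vc'g_a&-r_v\bar b'\\ -r_z\bar a'-2r_vc'g_a&-2r_vc&0\\ -r_v\bar b'&0&0\end{pmatrix}. \tag{20}$$

This proves (17). Multiplying the first row of (2) by the nonsingular matrix $\Psi'^\top$ gives (18). □

The lemma displays the mechanism. A jump between $u=1$ and $u=-1$ halves $g_a$, but multiplies $y_b$ by about $\Lambda$. The constraint curvature $R$ is of order $|y_b|g_a^2$, so it grows by the factor $\Lambda/4$ and the objective loses its influence on the step.

### 3.2 An explicit cycle

**Theorem 1** *Let $g$ be given by (15) with $\Lambda=13$, and let*

$$f(x)=\psi(u)-10^4(u^2-1)g_b(x)+10^8g_b(x)^2,\qquad\psi(u)=u^4+2u^3-10u^2+18u .$$

*Problem (1) has exactly one stationary point. It is the global minimizer and satisfies the second order sufficient condition.*

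*For $x_0=(1,1,1)$ and any $y_0\in[-10,1]^2$, the pure Newton iterates are*

$$x_k=\big((-1)^k,2^{-k},4^{-k}\big),$$

*and $\|y_k\|\to\infty$. They satisfy (6) with $\lambda=2$, as well as (12)–(14). Their two limit points are feasible and are not stationary.*

*Proof* On the feasible set $f=\psi$, with $\psi'=4u^3+6u^2-20u+18$. For $u\ge0$, the inequality $u^3\ge3u-2$ gives $\psi'\ge6u^2-8u+10>0$. By Descartes' rule, $\psi'$ has exactly one negative root, which is simple. This proves the first assertion. We also have

$$(\psi,\psi',\psi'')(1)=(11,8,4),\qquad(\psi,\psi',\psi'')(-1)=(-29,40,-20).$$

Thus $(\pm1,0,0)$ are not stationary, and $\psi'(u)=2u\psi''(u)$ at $u=\pm1$.

Consider a point $x=(u,z,z^2)$ with $u=\pm1$ and $0<z\le1$. There $g=(z,0)$. Put

$$M=y_az,\qquad P=-y_bz^2 .$$

Table 1 and (16) give $R=(3P-M)/8$ and $S=-2uR$. Both $u^2-1$ and $g_b$ vanish at $x$, and $\nabla g_b^\top d=0$. It follows that

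$$(e_u,e_a,e_b)=(\psi'+\psi''s,\ 0,\ -2\cdot10^4us),$$

and that the curvature (17) equals $R+\psi''$. The first equation of (18) becomes

$$(R+\psi'')(s+2u)=0 .$$

Whenever $R+\psi''>0$, we get $s=-2u$. Then $\bar a's=\frac12$, $\bar b's=13$ and $W=\frac14$. By (18) and (19), the next iterate is $(-u,z/2,z^2/4)$, with

$$y_a^+=\tfrac12(y_a-y_bz),\qquad y_b^+=13y_b-4\cdot10^4 .$$

Using (5), we obtain

$$M_{k+1}=\tfrac14(M_k+P_k),\qquad P_{k+1}=\tfrac{13}4P_k+10^4z_k^2,\qquad\kappa_k=\tfrac12(M_k+P_k)-\sigma_k. \tag{21}$$

Initially $M_0\in[-10,1]$ and $P_0\in[-1,10]$, so $R+\psi''\ge\frac72$. Then $P_1\ge9000$ and $|M_1|\le3$. By induction, for all $k\ge1$,

$$P_k\ge9000,\qquad-3\le M_k\le P_k,\qquad R+\psi''\ge\tfrac14P_k-20 .$$

The formula for $x_k$ follows, and $P_k\to\infty$. Since $\|\partial_u\Psi\|^2\le93/64$ along the sequence, (6) holds with $\lambda=2$.

We have $h_k=2^{-k}$, which gives (12). The pair $(\sigma_k,\Delta_k)$ equals $(-16,-40)$ for even $k$ and $(80,40)$ for odd $k$, which gives (14). For $k\ge1$, (21) gives $\kappa_k>4000>24\cdot120$, the first case of (13). For $k=0$, we have $q_0=-8+\frac14(M_0+P_0)>-16$, and the second case holds. □

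By Proposition 1, all the methods of Section 2.2 fail on this problem, subject to the condition on the initial radius. That condition can be met for any given radius. Replacing $f$ and $g$ by $f(\cdot/\epsilon)$ and $g(\cdot/\epsilon)$ multiplies the steps by $\epsilon$ and leaves $y_k$, $h_k$, $\sigma_k$, $\kappa_k$ and $\Delta_k$ unchanged.

The theorem covers the default initialization of the algorithm of IPOPT [17]. At $x_0$,

$$\nabla f=(8,0,0)^\top,\qquad A=\begin{pmatrix}1/4&1&0\\1/8&-2&1\end{pmatrix}.$$

These gradients are too small to trigger its automatic scaling. The least squares multiplier is $-(768,320)/93$, which lies in $[-10,1]^2$. Its scaled stopping test is never met either, because the last component of $\nabla_x\mathcal L(w_k)$ is $y_b$, and $|y_a|\le|y_b|$ for $k\ge1$.

### 3.3 Asymptotic result for an arbitrary objective

The objective in Theorem 1 was chosen to give a closed formula from a small initial multiplier. The attraction itself comes from the constraints.

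**Theorem 2** *Let $p\in(1,2]$, and let $g$ be given by (15) with $\Lambda^{p-1}\ge13$. Let $f$ be any twice continuously differentiable function, and let $\lambda,\bar\mu>0$. There is a nonempty open set $\Omega\subset\mathbb R^5$ such that, for every $w_0\in\Omega$, the pure Newton iteration is well defined and has the following properties.*

- *(i) The sequence $\{x_k\}$ is bounded, its limit points are $(1,0,0)$ and $(-1,0,0)$, and $\|y_k\|\to\infty$.*
- *(ii) The exact Hessians satisfy (6) and (7) for all $k$.*
- *(iii) Conditions (12) and (13) hold. If $f(x)=\frac12\|x-(2,0,0)\|^2$, then (14) holds too.*

*Proof* The proof has three parts. We first study the iteration without the objective, in scaled variables. We then treat the objective as a perturbation, and finally check the tests.

*Part 1.* For $g_a>0$ and $y_b<0$, define

$$\rho=-r_v,\qquad P=\rho g_a^2,\qquad\xi=\frac{g_b}{g_a^2},\qquad\eta=\frac{r_z}{r_vg_a}.$$

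By (16), the map $w\mapsto(u,\xi,\eta,g_a,\rho)$ is a homeomorphism from this region onto $\mathbb R^3\times(0,\infty)^2$.

Drop the terms $e_u,e_a,e_b$ from (18). We obtain $u^+=u+s$, where

$$s=\frac{S/P}{R/P}=\frac{\eta\bar a'+\xi\bar b'+2c'}{\eta\bar a''+\xi\bar b''+c''}. \tag{22}$$

Set $Z=a(u^+)\bar a's$ and $G=b(u^+)\bar b's$. From (16), (18) and (19), we get $g_a^+=Zg_a$, $\rho^+=G\rho$ and

$$\xi^+=\frac{b(u^+)}{Z^2}\big(\bar b's\,\xi+W-c(u^+)Z^2\big),\qquad
\eta^+=a(u^+)\Big(\frac{\eta\bar a's+2W}{GZ}-2c(u^+)\Big). \tag{23}$$

These formulas define a smooth map $\Theta:(u,\xi,\eta)\mapsto(-u^+,\xi^+,\eta^+)$ near

$$\zeta_*=(1,0,\eta_*),\qquad\eta_*=-2-\frac1{\Lambda-1}.$$

Since $a$, $b$ and $c$ are even, $\Theta$ describes the evolution of $\zeta=(|u|,\xi,\eta)$ near both $u=1$ and $u=-1$.

At $u=1$ and $\xi=0$, the numerator of (22) is $-(\eta+5)/4$ and its denominator is $(\eta+5)/8$. For every $\eta$ near $\eta_*$ we therefore have

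$$s=-2,\quad Z=\tfrac12,\quad G=\Lambda,\quad W=\tfrac14,\quad\xi^+=0,\quad\eta^+=\frac{\eta+1}\Lambda-2. \tag{24}$$

Hence $\Theta(\zeta_*)=\zeta_*$, and the denominator of (22) equals $R_*$ at $\zeta_*$.

We now differentiate at $\zeta_*$. By (24), $\partial_\eta s=0$. Table 1 gives

$$\partial_us=\frac{\eta_*(\bar a''+2\bar a''')+2c''+2c'''}{R_*}=-1,\qquad
\partial_\xi s=\frac{\bar b'+2\bar b''}{R_*}=\frac{32\Lambda}{13}.$$

Thus $\mathrm du^+=\mathrm du+\mathrm ds=\frac{32\Lambda}{13}\,\mathrm d\xi$. Next,

$$
\begin{aligned}
\mathrm dW&=(c''s-c')\,\mathrm du+c'\,\mathrm ds=-\tfrac58\,\mathrm du^+,\\
\mathrm dZ&=\bar a''s\,\mathrm du+\bar a'\,\mathrm ds+\tfrac12a'(-1)\,\mathrm du^+=-\tfrac38\,\mathrm du^+,\\
\mathrm d\big(c(u^+)\big)&=\tfrac58\,\mathrm du^+ .
\end{aligned}
$$

The last factor in the formula for $\xi^+$ vanishes at $\zeta_*$, so

$$\mathrm d\xi^+=4\Big(\Lambda\,\mathrm d\xi+\big(-\tfrac58-\tfrac5{32}+\tfrac38\big)\mathrm du^+\Big)=4\Lambda\,\mathrm d\xi-\tfrac{13}8\,\mathrm du^+=0 .$$

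In the order $(\xi,u,\eta)$, the Jacobian of $\Theta$ at $\zeta_*$ is thus triangular, with diagonal $(0,0,1/\Lambda)$. Consequently there is a norm $|\cdot|_*$ on $\mathbb R^3$ such that, near $\zeta_*$,

$$|\Theta(\zeta)-\zeta_*|_*\le\tfrac12|\zeta-\zeta_*|_* .$$

*Part 2.* For $\varepsilon\in(0,1)$ and $N\ge1$, let

$$\Omega=\{w:\ |\zeta-\zeta_*|_*<\varepsilon,\ \ 0<g_a<\varepsilon,\ \ \rho>0,\ \ \rho^{p-1}g_a^2>N\}.$$

This set is open and nonempty. We choose $\varepsilon$ small first, and then $N$ large. The constants below do not depend on these two choices.

On $\Omega$ we have $\rho>1$ and $P\ge\rho^{p-1}g_a^2>N$, and $x$ lies in a fixed compact set. The terms $e_u,e_a,e_b$ are therefore affine in $s$ with bounded coefficients. Since $R/P$ is close to $R_*>\frac13$, the curvature (17) is at least $P/4$. The Newton step is thus well defined, and its component $s$ differs from (22) by $\mathrm O(1/P)$.

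The terms $e_a$ and $e_b$ change $y_a^+/(r_vg_a)$ and $y_b^+/r_v$ by $\mathrm O(1/(\rho g_a))$ and $\mathrm O(1/\rho)$ respectively. Both are $\mathrm O(1/P)$. For the true iteration, $u$ therefore changes sign and

$$|\zeta^+-\zeta_*|_*\le\tfrac12|\zeta-\zeta_*|_*+\frac CP,\qquad 0.45\le\frac{g_a^+}{g_a}\le0.55,\qquad\frac{\rho^+}\rho\ge0.9\Lambda. \tag{25}$$

The quantity $\rho^{p-1}g_a^2$ is multiplied by at least $0.9\cdot13\cdot0.45^2>2$. If $C/N<\varepsilon/2$, the set $\Omega$ is invariant and $P_k\ge2^kN$. Then (25) gives $\zeta_k\to\zeta_*$, $g_k\to0$ and $\rho_k\to\infty$, which proves (i).

*Part 3.* Condition (6) holds for large $N$, since (17) is at least $P/4$ and $\partial_u\Psi$ is bounded.

To check (7), let $\nu=(1+\|y\|)^p/\bar\mu$. We have

$$\Psi'^\top(H+\nu A^\top A)\Psi'=\Psi'^\top H\Psi'+\operatorname{diag}(0,\nu,\nu).$$

By (20), all entries of $\Psi'^\top H\Psi'$ are $\mathrm O(\rho)$, and its first diagonal entry is at least $P/4$. Taking a Schur complement, the sum is positive definite as soon as $\nu>C(\rho+\rho^2/P)$. It suffices that $\nu>2C\rho/g_a^2$. Since $\|y\|\ge\bar b\rho\ge\rho/2$,

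$$\nu\ge\frac{\rho^p}{4\bar\mu}>\frac N{4\bar\mu}\,\frac\rho{g_a^2}.$$

This proves (ii) for large $N$.

The bounds $g_a\le h\le g_a(1+|\xi|g_a)$ and (25) give (12). The quantities $\sigma_k$ and $\Delta_k$ are bounded, and (5) and (18) give

$$\kappa_k=-P_k\big(\eta\bar a's+2W+\xi\bar b's\big)+\mathrm O(1).$$

At $\zeta_*$, the expression in parentheses equals $(\eta_*+1)/2<-\frac12$. Thus $\kappa_k\ge P_k/2-C$, and the first case of (13) holds for large $N$.

Finally, let $f(x)=\frac12\|x-(2,0,0)\|^2$. The pair $(\sigma_k,\Delta_k)$ is then as close as we wish to $(2,4)$ when $u_k>0$, and to $(-6,-4)$ when $u_k<0$. This gives (14). □

The limit points are nonstationary whenever $\partial_uf(\pm1,0,0)\ne0$, which is the case for the projection problem in (iii). With $p=2$, the theorem applies to the constraints of Theorem 1. The same example covers every $p>2$, because (7) is then weaker.

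## 4 Global convergence analysis

We return to a general problem (1). Let $\{w_k\}$ be an infinite sequence generated by one of the three line search methods of Section 2.2.

### 4.1 Assumptions and basic results

**Assumption 1** *The iterates $x_k$ lie in a compact set on which $A$ has full row rank.*

**Assumption 2** *The symmetric matrices $H_k$ satisfy (6) and $\|H_k\|\le C(1+\|y_k\|)$.*

Given Assumption 1, the corrected exact Hessians of Section 2.1 satisfy Assumption 2. No bound on $\{y_k\}$ or $\{H_k\}$ is assumed. Both assumptions hold along the sequences of Theorems 1 and 2.

**Assumption 3** *There are $p\le1$ and $\bar\mu>0$ such that (7) holds whenever $\|\nabla_x\mathcal L(w_k)\|>1$.*

This test is not required near a primal-dual solution. It therefore leaves the local behavior of the method unchanged.

Put $n_k=1+\|y_k\|$. The first lemma shows that, close to the feasible set, the test prevents a step from amplifying a large multiplier.

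**Lemma 2** *Under Assumptions 1–3, there is $C_0>0$ such that*

$$\|y_k^+\|\le C_0\big(\sqrt{n_k}+n_kh_k\big).$$

*Proof* We omit the index of the iteration, except on $n_k$. If $\|\nabla_x\mathcal L(w)\|\le1$, Assumption 1 bounds $y$. Assumption 2 then bounds $H$ and the solution of (2), and the estimate follows.

Otherwise, $K=H+(n_k/\bar\mu)A^\top A$ is positive definite, and $\|K\|\le Cn_k$. Write $|d|_K=(d^\top Kd)^{1/2}$. Split $d=d_N+d_T$, where $d_N=-A^\top(AA^\top)^{-1}g$ and $Ad_T=0$. Since $d_T^\top H=d_T^\top K$, the first row of (2) and condition (6) give

$$|d_T|_K^2=-\nabla f^\top d_T-d_T^\top Kd_N\le\big(\lambda^{-1/2}\|\nabla f\|+|d_N|_K\big)|d_T|_K .$$

As $|d_N|_K\le C\sqrt{n_k}\,h$, we obtain

$$\|Kd\|\le\|K\|^{1/2}|d|_K\le C\big(\sqrt{n_k}+n_kh\big).$$

The conclusion follows from $A^\top y^+=-\nabla f-Kd-(n_k/\bar\mu)A^\top g$ and Assumption 1. □

The second lemma limits the sum of the step lengths taken away from the feasible set. It uses no bound on the Hessians.

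**Lemma 3** *Under Assumption 1, for every $\varepsilon>0$,*

$$\sum_{k:\ h_k\ge\varepsilon}\alpha_k<\infty .$$

*Proof* Let $f_{\min}$ be a lower bound on $\{f_k\}$.

For the exact penalty, we rescale the merit function as in [2] and set $V_k=(f_k-f_{\min})/\pi_k+h_k\ge0$. Since $\pi_k$ is nondecreasing, (8) and (9) give

$$V_{k+1}\le V_k+\omega\alpha_k\frac{\sigma_k-\pi_kh_k}{\pi_k}\le V_k-\omega\vartheta\alpha_kh_k. \tag{26}$$

Hence $\sum\alpha_kh_k<\infty$.

For the other two methods, (10) shows that every $f$-iteration satisfies

$$f_k-f_{k+1}\ge\omega\alpha_k\chi(h_k). \tag{27}$$

This proves the lemma if there are finitely many $h$-iterations. Suppose that there are infinitely many. The width of a funnel then tends to zero, so the sum has finitely many terms.

For a filter, only finitely many $h$-iterations have $h_j\ge\varepsilon$, by the usual compactness argument [6,16]. Otherwise two of them, $j<i$, would satisfy $|h_i-h_j|<(1-\beta)\varepsilon$ and $|f_i-f_j|<\gamma\varepsilon$, contrary to (11). Let $j_0<j_1<\cdots$ be all the $h$-iterations after these, and set

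$$F_l=\min\{f_{j_0},\dots,f_{j_l}\}.$$

Suppose that $h_k\ge\varepsilon$ for some $k$ with $j_l<k<j_{l+1}$, and let $i$ be the first such index. The first inequality of (11) fails for $j=j_0,\dots,j_l$, so $f_i\le F_l$. The iterations $i,\dots,j_{l+1}-1$ are $f$-iterations, and (27) gives

$$\omega\chi(\varepsilon)\sum_{j_l<k<j_{l+1},\ h_k\ge\varepsilon}\alpha_k\ \le\ f_i-f_{j_{l+1}}\ \le\ F_l-F_{l+1}.$$

The inequality between the outer terms also holds when the sum is empty. Adding over $l$ and using $F_l\ge f_{\min}$ completes the proof. □

### 4.2 Overall algorithm

**Theorem 3** *Under Assumptions 1–3, the sequences $\{y_k\}$ and $\{H_k\}$ are bounded for the exact penalty, filter and funnel line searches. For the exact penalty, moreover,*

$$\sum_k\big(h_k+\|d_k\|^2\big)<\infty,$$

*and every limit point of $\{x_k\}$ is stationary.*

*For any $p>1$ and $\bar\mu>0$, the corresponding statement is false. There is a polynomial problem, and an open set of starting points, for which Assumptions 1 and 2 hold and (7) holds at every iteration, but all three methods have unbounded multipliers and no stationary limit point.*

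*Proof* The last assertion follows from Proposition 1 and Theorem 2, applied to the projection problem with the exponent $\min\{p,2\}$. We prove the others in two parts.

*Part 1.* By (3), Lemma 2 and the inequality $C_0\sqrt{n_k}\le\frac12(n_k+C_0^2)$,

$$n_{k+1}\le n_k+\alpha_k\big(C_1-\tfrac12n_k+C_0n_kh_k\big),\qquad C_1=1+\tfrac12C_0^2,$$

at every iteration that is not a restoration. Choose $\bar n\ge4C_1$ larger than every value that $n_k$ can take after a reset of the multiplier. Put $B_k=\max\{n_k,\bar n\}$ and $\varepsilon=1/(4C_0)$. We have

$$n_{k+1}\le\big(1-\tfrac{\alpha_k}4\big)n_k+\tfrac{\alpha_k}4\bar n+\alpha_kC_0n_k(h_k-\varepsilon).$$

Thus $B_{k+1}\le B_k$ if $h_k<\varepsilon$, and $B_{k+1}\le(1+C\alpha_k)B_k$ otherwise. A restoration does not increase $B_k$. By Lemma 3,

$$B_k\le B_0\exp\Big(C\sum_{i:\ h_i\ge\varepsilon}\alpha_i\Big)<\infty .$$

So $\{y_k\}$ is bounded. By Assumptions 1 and 2, so are $\{H_k\}$, $\{d_k\}$ and $\{y_k^+\}$.

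*Part 2.* The remaining argument is classical. The splitting used in Lemma 2 and condition (6) give

$$\kappa_k\ge\tfrac\lambda2\|d_k\|^2-Ch_k^2. \tag{28}$$

By (5) and (28), the right side of (8) is at most $Ch_k$. The sequence $\{\pi_k\}$ is therefore bounded. From (8) and (28), there is $c_0>0$ such that

$$\sigma_k-\pi_kh_k\le-\vartheta\pi_0h_k-\tfrac12\max\{\kappa_k,0\}\le-c_0\big(h_k+\|d_k\|^2\big).$$

For $\alpha\in[0,1]$, Taylor's formula bounds the change in $f+\pi_kh$ along $\alpha d_k$ by

$$\alpha(\sigma_k-\pi_kh_k)+C\alpha^2\|d_k\|^2 .$$

The accepted step lengths are thus bounded away from zero. Summing the first inequality of (26) gives $\sum(h_k+\|d_k\|^2)<\infty$. Finally $\nabla f_k+A_k^\top y_k^+=-H_kd_k\to0$, so every limit point is stationary. □

For the filter method, Theorem 3 supplies the bound on $\{H_k\}$ that is assumed in [16]. The convergence theory of that paper can then be applied under its remaining assumptions.

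### 4.3 The primal-dual algorithm

The algorithm of [1] does not share the failure of Section 3. This is a short consequence of the analysis in [1], which we record to complete the comparison.

Its outer iterations reduce the residual $F(w,\mu)=(\nabla_x\mathcal L(w),\,g(x)-\mu y)$ as $\mu\to0$. Its inner iterations decrease

$$\varphi_\mu(w)=f(x)+\frac1{2\mu}\|g(x)\|^2+\frac\nu{2\mu}\|g(x)-\mu y\|^2,\qquad\nu>0 .$$

**Proposition 2** *Assume that $A$ has full row rank everywhere and that $f+\frac1{2\mu}\|g\|^2$ has bounded level sets for every $\mu>0$. Run Algorithms 1 and 2 of [1] with the tolerances given by formulas (14) and (16) of that paper. Take $H=\nabla_{xx}^2\mathcal L+\delta I$, with $0\le\delta\le C(1+\|\nabla_{xx}^2\mathcal L\|)$ chosen so that $H+\mu^{-1}A^\top A$ is uniformly positive definite. Then every sequence of inner iterations terminates, and every limit point of $\{x_k\}$ is stationary.*

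*Proof* During a sequence of inner iterations, $\mu$ stays in a compact subset of $(0,\infty)$ and the merit values decrease [1, Proposition 2]. The first two terms of $\varphi_\mu$ bound $x$, and the third then bounds $y$. The Jacobians and Hessians are thus bounded, and the objective values are bounded below. In this situation [1, Theorem 1] gives $\liminf\|F\|=0$, so the inner iterations terminate.

By [1, Proposition 1], $F(w_k,\mu_k)\to0$. Along a convergent subsequence of $\{x_k\}$, the rank assumption bounds $y_k$. Since $\mu_k\to0$, the limit is stationary. □

The proposition applies to the projection problem of Theorem 2. It also applies to the problem of Theorem 1, for which $f\ge\psi(u)-\frac14(u^2-1)^2$.

## 5 Scope of the results

In both counterexamples $g_k\to0$, the reduced Hessians are positive definite and $\kappa_k\to\infty$. Under Assumption 1, a pure Newton sequence cannot have these properties with a single constraint. Indeed, comparing $q_k$ with the model value at $d_N$ gives $\kappa_k\le C(1+|y_k|g_k^2)$. If $\kappa_k\to\infty$, then $|y_k|g_k^2\to\infty$, and (5) gives $|y_{k+1}|\le C|y_k||g_k|$ for large $k$. This forces $y_k\to0$, a contradiction. A regular feasible point can be nonstationary only if $n>m$, so the dimensions $n=3$ and $m=2$ are the smallest possible for this behavior.

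The constraints (15) are special, since the iterates jump along a straight line contained in the feasible set. We do not claim that the failure survives arbitrary perturbations of $g$. No numerical experiment is reported, and rounding errors may alter the behavior of a code once the multipliers are very large.

Methods that build their Hessians from least squares multipliers, or that impose a bound on the multipliers, are outside the scope of the counterexamples. Theorem 3 shows that a line search method can instead keep the Newton multipliers, at the cost of the inertia test (7) when the dual residual is large. We have not proved the analogous statement for trust region methods.
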